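# A NEARLY LINEAR RISK IMPROVEMENT ON THE STEP-UP PROCEDURE FOR MULTIPLE ENDPOINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

One-sided hypotheses on $k$ normal means are tested under the vector risk whose components are the expected numbers of false rejections and false acceptances. Cohen and Sackrowitz proved that the step-up procedure is inadmissible when the covariance matrix is intraclass. We study how much can be gained by a procedure that is nowhere worse. For any fixed positive intraclass correlation and large $k$, we construct a procedure which dominates the Benjamini–Hochberg step-up procedure on the whole parameter space and controls the false discovery rate at the same level. At every bounded mean vector with variance bounded away from zero, it lowers the average size and raises the average power by at least a multiple of $1/\sqrt{\log k}$. The expected number of errors thus falls by at least a multiple of $k/\sqrt{\log k}$. Under independence, no symmetric dominating procedure saves more than $O(\sqrt k)$ errors at these points. Along the way we give an explicit improvement on every step-up procedure, for every $k\ge2$ and every nonsingular correlation matrix.

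*Key words and phrases.* Step-up procedure, inadmissibility, vector risk, false discovery rate, intraclass correlation.

**1. Introduction.** Suppose $\mathbf Z$ is $k$-variate normal with mean $\boldsymbol\mu\in\Omega=[0,\infty)^k$ and known nonsingular covariance matrix $\Sigma$, scaled to have unit variances. We test $H_i:\mu_i=0$ against $K_i:\mu_i>0$ for $i=1,\dots,k$. A procedure is judged by $(R_0,R_1)$, its expected numbers of false rejections and false acceptances.

Cohen and Sackrowitz (CS) (2005b) proved that step-up is inadmissible for this risk when $\Sigma$ is intraclass, that is, when all correlations equal some $\rho$. Their proof uses a complete class theorem, and they exhibit a better procedure for $k=2$. The result does not say whether the possible gain is appreciable for large $k$. Nor does it say whether a better procedure can keep control of the false discovery rate (FDR).

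Our main result, Theorem 6.1, answers both questions for the step-up procedure $\boldsymbol\psi_{\rm SU}$ of Benjamini and Hochberg (BH) (1995). Let $k_0$ be the number of true null hypotheses. For integers $M\ge2$ put

$$\Omega_M=\Big\{\boldsymbol\mu\in[0,M]^k:\ k^{-1}\sum_l(\mu_l-\bar\mu)^2\ge 1/M\Big\}.$$

For example, if a fixed proportion in $(0,1)$ of the means share a fixed positive value and the rest are zero, then $\boldsymbol\mu$ lies in some fixed $\Omega_M$. For $0<\rho<1$ and large $k$ we construct a procedure $\boldsymbol\psi^*$ which dominates BH on all of $\Omega$ and controls the FDR at the nominal level. For each $M$ there is $\eta_M>0$ such that, for large $k$ and all $\boldsymbol\mu\in\Omega_M$,

$$R_0(\boldsymbol\psi^*,\boldsymbol\mu)\le R_0(\boldsymbol\psi_{\rm SU},\boldsymbol\mu)-\frac{\eta_Mk_0}{\sqrt{\log k}},\qquad R_1(\boldsymbol\psi^*,\boldsymbol\mu)\le R_1(\boldsymbol\psi_{\rm SU},\boldsymbol\mu)-\frac{\eta_Mk}{\sqrt{\log k}}.\tag{1.1}$$

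Since $R_0\le k_0$ and $R_1\le k$, both gains are optimal up to a factor of order $\sqrt{\log k}$. That factor disappears if the parameter space is $[0,M]^k$. The result fails for $\rho=0$, where the gain of a symmetric dominating procedure on $\Omega_M$ is $O(\sqrt k)$.

The inadmissibility theorem was extended to other models, alternatives and risks in CS (2007, 2008). A smoothed step-up procedure is studied by Cohen, Kolassa and Sackrowitz (2007). Cohen, Sackrowitz and Xu (2009) and Ghosh and Chakrabarti (2026) give procedures whose individual tests are admissible. Solari and Goeman (2017), Fithian and Lei (2022) and Goeman (2026) improve BH in another sense: they enlarge its rejection set, which cannot lower $R_0$. We know of no earlier dominating procedure whose gain was shown to grow with $k$.

For a normal mean, James and Stein (1961) followed an inadmissibility theorem with an estimator whose gain is of the order of the dimension. The inequalities (1.1) play a similar role here. They hold although each individual step-up test is admissible when $\rho>0$; see CS (2005a). Our procedure is randomized and depends on $\rho$. Its constants are small, and we do not propose it for routine use. We do not know whether the logarithm is needed on the unbounded parameter space.

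Section 2 fixes notation, and Section 3 gives the improvement for arbitrary $\Sigma$. Section 4 bounds its gain from below. Section 5 introduces a second modification, which gains far more but may lose at some parameter points. The two are combined in Section 6. Independence is treated in Section 7.

**2. Preliminaries.** A decision rule assigns to each $\mathbf z$ a distribution on the $2^k$ actions. If $\psi_i(\mathbf z)$ is its probability of rejecting $H_i$, then

$$R_0(\boldsymbol\psi,\boldsymbol\mu)=\sum_{i:\mu_i=0}E_{\boldsymbol\mu}\psi_i,\qquad R_1(\boldsymbol\psi,\boldsymbol\mu)=\sum_{i:\mu_i>0}E_{\boldsymbol\mu}(1-\psi_i).$$

Its FDR is the expected proportion of rejections that are false, with $0/0=0$. A rule is symmetric if it is permutation equivariant. We write $f_{\boldsymbol\mu}$ for the density of $\mathbf Z$, $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $z_{[1]}\ge\dots\ge z_{[k]}$ for the ordered coordinates of $\mathbf z$.

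The following is the step-up procedure of CS (2005b), with the critical values listed in decreasing order.

PROCEDURE 2.1. Fix $c_1>\dots>c_k$. Let $N(\mathbf z)$ be the largest $r$ such that at least $r$ coordinates exceed $c_r$, or $0$ if there is none. Reject $H_i$ if $N\ge1$ and $z_i>c_N$.

Exactly $N$ hypotheses are rejected, and $N$ is nondecreasing in each coordinate. BH at level $\alpha\in(0,1)$ is the case $\bar\Phi(c_r)=\alpha r/k$. Let $N_i$ be the value of $N$ when $z_i$ is replaced by $+\infty$, and $N_{ij}$ its value when both $z_i$ and $z_j$ are so replaced. Note that $N_i\ge1$ and $N_{ij}\ge2$.

LEMMA 2.1. (i) *Step-up rejects $H_i$ if and only if $z_i>c_{N_i}$, and then $N=N_i$.*

(ii) *Let $r=N_{ij}$. If $z_i,z_j>c_r$, then $H_i$ and $H_j$ are rejected. If $z_j\le c_r$ and $z_i\le c_{r-1}$, then $H_i$ is accepted.*

PROOF. We have $N\le N_i$, so $H_i$ is accepted if $z_i\le c_{N_i}$. If $z_i>c_{N_i}$, the replacement does not change the number of coordinates above $c_{N_i}$, so $N=N_i$. This proves (i), and the first part of (ii) is proved in the same way. For the second part, exactly $r$ coordinates exceed $c_r$ after the replacement, so fewer than $r$ do before it. Hence $N\le r-1$ and $H_i$ is accepted. □

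For a bounded function $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_k)$ define

$$G_0(\boldsymbol\Delta)=-\sum_{i:\mu_i=0}E_{\boldsymbol\mu}\Delta_i,\qquad T(\boldsymbol\Delta)=\sum_{i=1}^kE_{\boldsymbol\mu}\Delta_i,\qquad G_1=G_0+T.\tag{2.1}$$

If $\boldsymbol\psi=\boldsymbol\psi_{\rm SU}+\boldsymbol\Delta$, then $G_j$ is the gain $R_j(\boldsymbol\psi_{\rm SU},\boldsymbol\mu)-R_j(\boldsymbol\psi,\boldsymbol\mu)$. The function $T$ is continuous in $\boldsymbol\mu$ and equals $G_1$ in the interior of $\Omega$. Hence $\boldsymbol\psi$ is at least as good as step-up if and only if

$$G_0\ge0\quad\text{and}\quad T\ge0\qquad\text{on }\Omega.\tag{2.2}$$

At $\boldsymbol\mu=\mathbf 0$ this forces $G_0=T=0$. We call $\boldsymbol\psi$ *strictly better* than step-up if (2.2) holds and, at every $\boldsymbol\mu\ne\mathbf 0$, we have $G_1>0$ and also $G_0>0$ unless $k_0=0$.

We use two standard facts. First, let $\hat F$ be the empirical distribution function of $k$ independent continuous variables, and let $F=E\hat F$. Hoeffding's inequality, applied at the quantiles of $F$ of orders $x/2,\ 2x/2,\ 3x/2,\dots$, gives

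$$P\Big(\sup_t|\hat F(t)-F(t)|>x\Big)\le(4/x)e^{-kx^2/2},\qquad 0<x\le1.\tag{2.3}$$

Second, for independent standard normal $\xi_1,\dots,\xi_k$ and the BH critical values, the identity of Simes (1986) states that

$$P(\xi_{[r]}\le c_r\text{ for all }r)=1-\alpha.\tag{2.4}$$

**3. Inadmissibility of step-up for arbitrary covariance.** Let $k\ge2$, and let the critical values and the correlations $\rho_{ij}$ be arbitrary. CS (2005b, Section 5) exploit the corner of the region in which two hypotheses are rejected together. We use the same corner, but transfer rejection probability in a direction for which the change in risk has a closed form.

Choose $\beta\in(0,1)$ with $b=\beta-\max_{i\ne j}\rho_{ij}>0$. Let $c^*=\max_r|c_r|$, and choose $h>0$ with

$$4h\le\min_{r\ge2}(c_{r-1}-c_r),\qquad 4h(c^*+1)\le1.\tag{3.1}$$

For $i\ne j$ put $\mathbf d_{ij}=h\Sigma(\mathbf e_i-\beta\mathbf e_j)$, where $\mathbf e_i$ is the $i$th unit vector. Let $B_{ij}=B_{ji}$ be the set of $\mathbf z$ such that, with $r=N_{ij}(\mathbf z)$,

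$$z_i,z_j\in(c_r,c_r+bh],\qquad |z_l-c_t|>2h\quad\text{for all }l\ne i,j\text{ and all }t.\tag{3.2}$$

This set has positive Lebesgue measure. Define

$$U_i(\mathbf z)=\frac1{2k}\sum_{j\ne i}\left\{\frac{f_{\mathbf 0}(\mathbf z-\mathbf d_{ij})}{f_{\mathbf 0}(\mathbf z)}\,1_{B_{ij}}(\mathbf z-\mathbf d_{ij})-1_{B_{ij}}(\mathbf z)\right\}.$$

THEOREM 3.1. *The function $\boldsymbol\psi_{\rm SU}+\mathbf U$ takes values in $[0,1]^k$, and the procedure it defines is strictly better than step-up.*

PROOF. Let $\mathbf z\in B_{ij}$ and $r=N_{ij}(\mathbf z)$. By Lemma 2.1, step-up rejects $H_i$ at $\mathbf z$. Every coordinate of $\mathbf d_{ij}$ is less than $2h$ in absolute value, so $N_{ij}(\mathbf z+\mathbf d_{ij})=r$. The $j$th coordinate of $\mathbf z+\mathbf d_{ij}$ is $z_j-h(\beta-\rho_{ij})\le c_r$. Since $b<2$, its $i$th coordinate is less than $c_r+4h\le c_{r-1}$. So step-up accepts $H_i$ at $\mathbf z+\mathbf d_{ij}$. Moreover,

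$$\frac{f_{\mathbf 0}(\mathbf z)}{f_{\mathbf 0}(\mathbf z+\mathbf d_{ij})}=\exp\Big\{h(z_i-\beta z_j)+\tfrac12h^2(1-2\beta\rho_{ij}+\beta^2)\Big\}\le e^{2hc^*+2h^2}<2.$$

Thus $U_i\in[-1,0]$ where step-up rejects $H_i$, and $U_i\in[0,1]$ where it accepts. This proves the first assertion.

Translation by $\mathbf d_{ij}$ multiplies $f_{\boldsymbol\mu}/f_{\mathbf 0}$ by $\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf d_{ij})=e^{h(\mu_i-\beta\mu_j)}$. Therefore

$$E_{\boldsymbol\mu}U_i=\frac1{2k}\sum_{j\ne i}P_{\boldsymbol\mu}(B_{ij})\big\{e^{h(\mu_i-\beta\mu_j)}-1\big\}.\tag{3.3}$$

This vanishes at $\boldsymbol\mu=\mathbf 0$, and it is negative if $\mu_i=0$ and $\boldsymbol\mu\neq\mathbf 0$. Summing over $i$ and using $e^x-1\ge x$ gives

$$T(\mathbf U)\ge\frac{h(1-\beta)}{2k}\sum_{i<j}P_{\boldsymbol\mu}(B_{ij})(\mu_i+\mu_j),\tag{3.4}$$

which is positive for $\boldsymbol\mu\ne\mathbf 0$. Now use (2.1). □

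**4. Two bounds for the intraclass model.** In Sections 4–6, step-up means BH at a fixed level $\alpha$, and all correlations equal a fixed $\rho\in(0,1)$. We may write

$$Z_l=\mu_l+V+\tau\xi_l,\qquad\tau=\sqrt{1-\rho},$$

where $V\sim N(0,\rho)$ and the $\xi_l\sim N(0,1)$ are independent. Put

$$L=\sqrt{\log k},\qquad m=\max_l\mu_l,\qquad\mathcal K=[-3L,3L]^k.$$

The letters $C$ and $\eta$ denote positive constants which may change from line to line. In this section they depend only on $\alpha$ and $\rho$; later they may also depend on $M$. The phrase "for large $k$" always refers to a threshold that does not depend on $\boldsymbol\mu$.

We have $c_{r-1}-c_r\ge\alpha/k$, and $c^*\le2L$ for large $k$. So (3.1) then holds with $h=k^{-3}$. We use this $h$ and $\beta=(1+\rho)/2$. The resulting $\mathbf U$ is symmetric.

The first inequality below is due to Benjamini and Yekutieli (2001). We include a proof because we need the second.

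LEMMA 4.1. *The FDR of step-up is at most $\alpha k_0/k$. There is $a=a(\alpha,\rho)>0$ such that, for large $k$, it is at most $\alpha-2k^{-a}$ on $\Omega$.*

PROOF. Let $\mu_i=0$. The variables $X_l=Z_l-\rho Z_i$, $l\ne i$, are independent of $Z_i$. Given them, $N_i$ is a nondecreasing function $N_i(t)$ of $t=Z_i$. By Lemma 2.1, $H_i$ is rejected on a half-line with left endpoint $t_0\le c_1$. With $r=N_i(t_0+)$ we have $t_0\ge c_r$. The conditional contribution of $H_i$ to the FDR is therefore

$$\int_{t_0}^\infty\frac{\phi(t)}{N_i(t)}\,dt\le\frac{\bar\Phi(c_r)}r=\frac\alpha k.\tag{4.1}$$

This proves the first assertion. It also proves the second for $\boldsymbol\mu\ne\mathbf 0$, with any $a\ge2$.

Let $\boldsymbol\mu=\mathbf 0$. The probability that a given $X_l$ is at most $-3L$ is at least a fixed negative power of $k$. Also $P(\min_lX_l<-CL)\le k^{1-C^2/2}$. So, for a suitable $C$, the event $-CL\le\min_lX_l\le-3L$ has probability at least a fixed negative power of $k$.

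On this event, for large $k$, we have $N_i(t)\le k-1$ for $t\le c_1+1$, and $N_i(t)=k$ for $t\ge t_1=(C+2)L/\rho$. The integral in (4.1) is then at most $\alpha/k-\bar\Phi(t_1)/k^2$. Since $\bar\Phi(t_1)$ is also at least a fixed negative power of $k$, the result follows. □

Put $w=k^{-a}$. The next lemma shows that the gain from $w\mathbf U$ can pay for any change made inside $\mathcal K$ when $m$ is large. For other $m$ it can pay for exponentially small losses.

LEMMA 4.2. *There are $C_1\ge1$ and $a_1$, depending only on $\alpha$ and $\rho$, such that for large $k$ and all $\boldsymbol\mu\ne\mathbf 0$,*

$$T(w\mathbf U)\ge g(\boldsymbol\mu),\qquad G_0(w\mathbf U)\ge k_0\,g(\boldsymbol\mu),$$

*where*

$$g(\boldsymbol\mu)=\begin{cases}k^{-a_1}\min(m,1),&m\le C_1L,\\ k^2P_{\boldsymbol\mu}(\mathcal K),&m>C_1L.\end{cases}$$

PROOF. Let $\Gamma_i=k^{-a-5}\max_{j\ne i}P_{\boldsymbol\mu}(B_{ij})\min(\mu_j,1)$. For large $k$, (3.4) gives $T(w\mathbf U)\ge\Gamma_i$ for every $i$, and (3.3) gives $-E_{\boldsymbol\mu}(wU_i)\ge\Gamma_i$ when $\mu_i=0$. Fix $j^*$ with $\mu_{j^*}=m$. It suffices to prove $\Gamma_i\ge g(\boldsymbol\mu)$ for all $i\ne j^*$.

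For $j\ne i$ put

$$Q_{ij}=\frac{\mu_i^2+\mu_j^2-2\rho\mu_i\mu_j}{2(1-\rho^2)}=\min_v\left\{\frac{v^2}{2\rho}+\frac{(\mu_i+v)^2+(\mu_j+v)^2}{2\tau^2}\right\}.$$

The minimum occurs at $v_0=-\rho(\mu_i+\mu_j)/(1+\rho)$, and $|v_0|\le m$. Given $V$, the second condition in (3.2) fails with probability at most $4hk^2/\tau\le1/2$. Given also the $Z_l$ with $l\ne i,j$, the first condition asks that $(Z_i,Z_j)$ lie in a specified square of side $bh$ inside $[-2L,2L]^2$. Integrating over $V\in[v_0,v_0+1]$, and noting that $h=e^{-3L^2}$, we find

$$P_{\boldsymbol\mu}(B_{ij})\ge\exp\{-Q_{ij}-CL(m+L)\}.\tag{4.2}$$

For a third index $l$ let $x=\mu_l-\rho(\mu_i+\mu_j)/(1+\rho)$. This is the conditional mean of $Z_l$ given $Z_i=Z_j=0$, and the conditional variance is at most 1. The density of $(Z_i,Z_j,Z_l)$ at the origin is thus at most $C\exp(-Q_{ij}-x^2/2)$. On $[-3L,3L]^3$ it exceeds its value at the origin by a factor of at most $e^{CLm}$. Hence

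$$P_{\boldsymbol\mu}(\mathcal K)\le\exp\{-Q_{ij}-x^2/2+CL(m+L)\}.\tag{4.3}$$

Suppose $m$ is large. If some $j\notin\{i,j^*\}$ has $\mu_j\ge1$, use this $j$ and take $l=j^*$. Then $x\ge m(1-\rho)/(1+\rho)$. Otherwise use $j=j^*$ and any third index $l$. Then $-x\ge\rho m/(1+\rho)-1$. In both cases $\mu_j\ge1$, and (4.2) and (4.3) give

$$P_{\boldsymbol\mu}(B_{ij})\ge P_{\boldsymbol\mu}(\mathcal K)\exp\{\eta m^2-CL(m+L)\}.$$

For a sufficiently large $C_1$, the last factor exceeds $k^{a+7}$ whenever $m>C_1L$. This settles that case.

If $m\le C_1L$, take $j=j^*$. Since $Q_{ij}\le Cm^2$, the right side of (4.2) is at least a fixed negative power of $k$. □

**5. Smoothing the first jump.** Let $S=\bar Z$ and $\mathbf Y=\mathbf Z-S\mathbf 1$. Then $S$ is independent of $\mathbf Y$, and it is normal with mean $\bar\mu$ and variance in $[\rho,1]$. Define

$$s_0(\mathbf y)=\min_r\,(c_r-y_{[r]}).\tag{5.1}$$

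Step-up rejects nothing when $S\le s_0(\mathbf Y)$. When $S>s_0(\mathbf Y)$ it rejects at least $r$ hypotheses, where $r$ is any minimizer in (5.1). We show that this jump is of order $k$ with probability bounded away from zero, and then replace it by smaller steps. For the limiting behavior of the BH threshold as a function of the common factor, see Finner, Dickhaus and Roters (2007).

Fix $M\ge2$ and put

$$\theta=\frac1{30M^3},\qquad\gamma=e^{-\tau^2/(2M^2)},\qquad\chi(\mathbf x)=\Big|k^{-1}\sum_le^{\mathrm ix_l/M}\Big|.$$

Call $\boldsymbol\mu$ *weak* if at most $\theta k$ of its coordinates exceed $\theta$. For such $\boldsymbol\mu$ we have $\chi(\boldsymbol\mu)\ge1-3\theta$, and $t\boldsymbol\mu$ is weak for $0\le t\le1$. For $\boldsymbol\mu\in\Omega_M$, the inequality $\cos x\le1-x^2/3$ on $[-1,1]$ gives

$$\chi(\boldsymbol\mu)^2=k^{-2}\sum_{l,l'}\cos\frac{\mu_l-\mu_{l'}}M\le1-\frac2{3M^3}.$$

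So $\chi(\boldsymbol\mu)\le1-10\theta$ on $\Omega_M$. In particular, no point of $\Omega_M$ is weak.

Given constants $C_2$ and $\zeta\in(0,\theta/4]$, let $n=\lfloor\zeta k\rfloor$. Let $A$ be the set of $\mathbf y$ with distinct coordinates such that:

- (A1) $\max_l|y_l|\le2L$, $|s_0(\mathbf y)|\le C_2$, and $k^{-1}\sum_le^{M|y_l|/\tau^2}\le C_2$;
- (A2) the minimum in (5.1) is attained at some $r\ge3n$;
- (A3) $y_{[n]}-y_{[2n+1]}\ge\tau\zeta/2$;
- (A4) $\chi(\mathbf y)\le\gamma(1-6\theta)$.

LEMMA 5.1. *The constants $C_2$ and $\zeta$ can be chosen so that, for large $k$,*

$$P_{\boldsymbol\mu}(\mathbf Y\in A)\ge(1-\alpha)/2\ \text{ on }\Omega_M,\qquad P_{\boldsymbol\mu}(\mathbf Y\in A)\le e^{-\eta k}\ \text{ for weak }\boldsymbol\mu.$$

PROOF. Since $\chi(\mathbf Y)=\chi(\boldsymbol\mu+\tau\boldsymbol\xi)$, Hoeffding's inequality for the real and imaginary parts gives

$$P_{\boldsymbol\mu}\big(|\chi(\mathbf Y)-\gamma\chi(\boldsymbol\mu)|>\gamma\theta\big)\le4e^{-k\gamma^2\theta^2/4}.$$

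This proves the bound for weak $\boldsymbol\mu$. It also shows that (A4) holds with probability tending to 1 on $\Omega_M$. This limit and those below are uniform in $\boldsymbol\mu$.

Let $\boldsymbol\mu\in\Omega_M$. Each $Y_l$ is normal with mean in $[-M,M]$ and variance at most 1. So $\max_l|Y_l|\le2L$ with probability tending to 1. By Markov's inequality there is $C'$ such that $k^{-1}\sum_le^{M|Y_l|/\tau^2}\le C'$ except with probability at most $(1-\alpha)/4$. This inequality bounds the median of $\mathbf Y$. Taking $r=\lceil k/2\rceil$ in (5.1) then gives

$$s_0(\mathbf Y)\le C'':=\bar\Phi^{-1}(\alpha/2)+(\tau^2/M)\log(2C').$$

By (2.4), with probability $1-\alpha-o(1)$ we have $|\bar\xi|\le1$ and $\xi_{[r]}\le c_r$ for all $r$. On this event $Y_{[r]}\le M+1+\tau c_r$, so

$$c_r-Y_{[r]}\ge(1-\tau)c_r-M-1\qquad\text{for all }r.\tag{5.2}$$

Since $c_r\ge\bar\Phi^{-1}(\alpha)$, this bounds $s_0$ below by a constant. On the intersection of these events, (A1) therefore holds for a suitable $C_2$.

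Because $\tau<1$, we can choose $\zeta\le\theta/4$ so small that

$$(1-\tau)\bar\Phi^{-1}(3\alpha\zeta)-M-1>C''.$$

By (5.2), no $r<3n$ is then a minimizer, which gives (A2).

Finally, the independent variables $\mu_l+\tau\xi_l$ have densities at most $1/\tau$. By (2.3) with $x=\zeta/8$, with probability tending to 1 no interval of length $\tau\zeta/2$ contains more than $3\zeta k/4<n$ of them. This implies (A3). The events used have joint probability at least $3(1-\alpha)/4-o(1)$. □

Let $\pi(r)$ be the index of the $r$th largest observation. Let $q_r$ be the conditional probability that $\mu_{\pi(r)}=0$, given the ordered values $y_{[1]},\dots,y_{[k]}$ of $\mathbf Y$. Further conditioning on $S$ does not change it. Define $\kappa>0$ by

$$(1+\kappa)^4=1+\theta^2\tau\zeta/4.$$

The next lemma makes quantitative the transposition argument of CS (2005b, Lemma 3.1).

LEMMA 5.2. *We have $q_1\le\dots\le q_k$. Suppose $\mathbf Y\in A$. If $\boldsymbol\mu$ is not weak, then $q_{2n+1}\ge(1+\kappa)^4q_n$. If $\boldsymbol\mu\in\Omega_M$, then also $q_{2n+1}\ge\eta k_0/k$.*

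PROOF. We may assume $k_0\ge1$. The conditional probability of $\pi$ is proportional to $\exp(\tau^{-2}\sum_r\mu_{\pi(r)}y_{[r]})$. For $r<t$, transposing $\pi(r)$ and $\pi(t)$ gives

$$q_t=q_r\,E\Big[\exp\big\{\mu_{\pi(t)}(y_{[r]}-y_{[t]})/\tau^2\big\}\,\Big|\,\mu_{\pi(r)}=0\Big],\tag{5.3}$$

where the ordered values remain fixed. Hence $q_t\ge q_r$.

For $t\ne n$ let $u_t=P(\mu_{\pi(t)}>\theta\mid\mu_{\pi(n)}=0)$. A transposition that pairs the larger of two means with the larger observation does not lower the probability of $\pi$. So $u_t$ is nonincreasing in $t$. If $\boldsymbol\mu$ is not weak, then

$$\theta k<\sum_{t\ne n}u_t\le2n+ku_{2n+1},$$

and so $u_{2n+1}\ge\theta/2$. By (A3), the expectation in (5.3) with $r=n$ and $t=2n+1$ is at least $1+(\theta/2)\,\theta\,(\tau\zeta/2)=(1+\kappa)^4$.

Now let $\boldsymbol\mu\in\Omega_M$. By (A1) we have $\exp(My_{[2n+1]}^+/\tau^2)\le C_2/\zeta$. Using (5.3) and (A1) again,

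$$k_0=\sum_tq_t\le q_{2n+1}\sum_t\exp\big\{M(y_{[2n+1]}-y_{[t]})^+/\tau^2\big\}\le q_{2n+1}\,C_2^2k/\zeta.\qquad\square$$

For $0<\varepsilon\le1/3$ define the intervals

$$I^-=(s_0-(1+\kappa)^2\varepsilon,\ s_0],\qquad I^+=(s_0,\ s_0+\varepsilon],$$

where $s_0=s_0(\mathbf Y)$. Their union has length at most $3\varepsilon$.

PROCEDURE 5.1. If $\mathbf Y\in A$ and $S\in I^-$, reject the hypotheses of the $n$ largest observations. If $\mathbf Y\in A$ and $S\in I^+$, reject those of the $N(\mathbf Z)-n$ largest. Otherwise follow step-up.

Write this symmetric procedure as $\boldsymbol\psi_{\rm SU}+\mathbf D$. By (A1), $\mathbf D$ vanishes outside $\mathcal K$ for large $k$.

LEMMA 5.3. *Suppose that $k$ is large and*

$$3\varepsilon(C_2+1+m)\le\rho\log(1+\kappa).\tag{5.4}$$

*Then $T(\mathbf D)\ge0$. If $\boldsymbol\mu$ is not weak, then $G_0(\mathbf D)\ge0$. If $\boldsymbol\mu\in\Omega_M$, then $T(\mathbf D)\ge\eta\varepsilon k$ and $G_0(\mathbf D)\ge\eta\varepsilon k_0$.*

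PROOF. For $\mathbf Y\in A$ let $p^\pm=P(S\in I^\pm\mid\mathbf Y)$. On $I^-\cup I^+$ the logarithmic derivative of the density of $S$ is at most $(C_2+1+m)/\rho$ in absolute value. By (5.4) the density varies there by a factor of at most $1+\kappa$. Hence

$$1+\kappa\le p^-/p^+\le(1+\kappa)^3.$$

It follows that

$$T(\mathbf D)=nE[1_A(p^--p^+)]\ge\kappa nE[1_Ap^+].$$

By (A2), the $n$ rejections withdrawn when $S\in I^+$ have ranks at least $2n+1$. If $\boldsymbol\mu$ is not weak, Lemma 5.2 therefore gives

$$G_0(\mathbf D)\ge nE\big[1_A(p^+q_{2n+1}-p^-q_n)\big]\ge\frac{\kappa n}{1+\kappa}E[1_Ap^+q_{2n+1}].$$

On $\Omega_M$ we have $p^+\ge\eta\varepsilon$, since $|s_0|\le C_2$ and $0\le\bar\mu\le M$. Lemmas 5.1 and 5.2 complete the proof. □

**6. The improved procedure.** Procedure 5.1 may lose to step-up when $\boldsymbol\mu$ is weak or when (5.4) fails. We now cover both losses with the gain in Lemma 4.2.

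THEOREM 6.1. *Let $\Sigma$ be intraclass with $0<\rho<1$, and let $\boldsymbol\psi_{\rm SU}$ be BH at level $\alpha\in(0,1)$. For all large $k$ there is a symmetric procedure $\boldsymbol\psi^*$, depending only on $k$, $\alpha$ and $\rho$, with the following properties.*

(i) *It is strictly better than step-up on $\Omega=[0,\infty)^k$.*

(ii) *Its FDR is at most $\alpha$ at every $\boldsymbol\mu\in\Omega$.*

(iii) *For every $M\ge2$ there are $\eta_M>0$ and $k(M)$, depending only on $M$, $\alpha$ and $\rho$, such that (1.1) holds for all $k\ge k(M)$ and all $\boldsymbol\mu\in\Omega_M$.*

PROOF. First fix $M$ and take

$$\varepsilon=\frac{\rho\log(1+\kappa)}{6C_1L}.$$

For large $k$, (5.4) holds whenever $m\le C_1L$. To restore the exact balance that (2.2) requires at the origin, put

$$\mathbf W=-\lambda1_{\mathcal K}\boldsymbol\psi_{\rm SU},\qquad\lambda=\frac{E_{\mathbf 0}D_1}{E_{\mathbf 0}(1_{\mathcal K}\psi_{{\rm SU},1})}.$$

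The numerator equals $T(\mathbf D)/k$ at $\boldsymbol\mu=\mathbf 0$, so it lies in $[0,e^{-\eta k}]$ by Lemmas 5.1 and 5.3. The denominator is at least $P_{\mathbf 0}(Z_1>c_1)-P_{\mathbf 0}(\mathcal K^c)\ge\alpha/(2k)$. Thus, for large $k$,

$$0\le\lambda\le e^{-\eta k},\qquad E_{\mathbf 0}(D_i+W_i)=0\quad\text{for all }i.\tag{6.1}$$

Let $\boldsymbol\psi^{(M)}$ choose one of the following three rules, each with probability $1/3$.

1. With probability $w$ use the procedure of Theorem 3.1, randomizing independently for each hypothesis. Otherwise use step-up.
2. Use Procedure 5.1.
3. If $\mathbf Z\in\mathcal K$, accept all hypotheses with probability $\lambda$. Otherwise use step-up.

Then $\boldsymbol\psi^{(M)}=\boldsymbol\psi_{\rm SU}+(w\mathbf U+\mathbf D+\mathbf W)/3$. Its risk at the origin equals that of step-up. For $\boldsymbol\mu\ne\mathbf 0$ there are three cases.

*Case 1: $m>C_1L$.* Both $\mathbf D$ and $\mathbf W$ vanish outside $\mathcal K$. So $|E_{\boldsymbol\mu}(D_i+W_i)|\le2P_{\boldsymbol\mu}(\mathcal K)\le g(\boldsymbol\mu)/(2k)$.

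*Case 2: $m\le C_1L$ and $\boldsymbol\mu$ is weak.* For $0\le t\le1$, Lemma 5.1 and (6.1) give $E_{t\boldsymbol\mu}(D_i+W_i)^2\le e^{-\eta k}$. The smallest eigenvalue of $\Sigma$ is $\tau^2$. By the Cauchy–Schwarz inequality,

$$\Big|\frac d{dt}E_{t\boldsymbol\mu}(D_i+W_i)\Big|=\big|E_{t\boldsymbol\mu}\{(D_i+W_i)\,\boldsymbol\mu'\Sigma^{-1}(\mathbf Z-t\boldsymbol\mu)\}\big|\le e^{-\eta k/2}\sqrt k\,m/\tau.$$

Integrate over $t$, and use (6.1) and $m\le C_1L\min(m,1)$. For large $k$ we again get $|E_{\boldsymbol\mu}(D_i+W_i)|\le g(\boldsymbol\mu)/(2k)$.

*Case 3: $m\le C_1L$ and $\boldsymbol\mu$ is not weak.* Here $T(\mathbf D)\ge0$ and $G_0(\mathbf D)\ge0$ by Lemma 5.3. Since $m>\theta$, we have $|E_{\boldsymbol\mu}W_i|\le\lambda\le g(\boldsymbol\mu)/(2k)$ for large $k$.

In each case Lemma 4.2 yields

$$T(w\mathbf U+\mathbf D+\mathbf W)\ge g(\boldsymbol\mu)/2>0,\qquad G_0(w\mathbf U+\mathbf D+\mathbf W)\ge k_0\,g(\boldsymbol\mu)/2.$$

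So $\boldsymbol\psi^{(M)}$ satisfies (i). In Case 3 we may add $T(\mathbf D)$ and $G_0(\mathbf D)$ to the respective lower bounds. For large $k$ that case contains $\Omega_M$, so Lemma 5.3 and (2.1) give (1.1) for this $M$.

Next consider the FDR. The density of $S$ is at most $1/\sqrt\rho$. Hence the action of $\boldsymbol\psi^{(M)}$ differs from that of step-up with probability at most

$$w+\lambda+3\varepsilon\rho^{-1/2}P_{\boldsymbol\mu}(\mathbf Y\in A),\tag{6.2}$$

and the FDR rises by at most this amount. If $\boldsymbol\mu$ is weak, (6.2) is at most $2k^{-a}$ for large $k$, and Lemma 4.1 gives (ii). If $\boldsymbol\mu$ is not weak, then $k_0<(1-\theta)k$, so the FDR of step-up is at most $\alpha-\alpha\theta$. Since (6.2) tends to zero uniformly, (ii) holds in this case too.

It remains to remove the dependence on $M$. Choose $k(M)\ge M$ so that all of the above holds for $k\ge k(M)$, and set $\boldsymbol\psi^{(M)}=\boldsymbol\psi_{\rm SU}$ for $k<k(M)$. Let $\boldsymbol\psi^*$ use $\boldsymbol\psi^{(M)}$ with probability $2^{1-M}$, for $M=2,3,\dots$. The risks and the FDR are linear under such mixing, and every component is at least as good as step-up and controls the FDR. So (i) and (ii) hold for $k\ge k(2)$, and (iii) holds with the constant for $M$ multiplied by $2^{1-M}$. □

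COROLLARY 6.2. *In the setting of Theorem 6.1, suppose that the parameter space is $[0,M]^k$ for a fixed $M\ge2$. For large $k$ there is a symmetric procedure which is strictly better than step-up on this space, has FDR at most $\alpha$, and satisfies $G_0\ge\eta k_0$ and $G_1\ge\eta k$ on $\Omega_M$.*

PROOF. Construct $\boldsymbol\psi^{(M)}$ with a constant $\varepsilon$ so small that (5.4) holds for $m=M$ and $3\varepsilon\rho^{-1/2}\le\alpha\theta/2$. Case 1 does not arise for large $k$, and Cases 2 and 3 are unchanged. The bound (6.2) is again at most $2k^{-a}$ for weak $\boldsymbol\mu$, and at most $\alpha\theta$ otherwise. □

**7. The case of independence.** Now let $\Sigma=I$, and let step-up again be BH at level $\alpha$. Constants depend only on $\alpha$ and $M$. The first lemma is a form of the principle that symmetric compound rules behave nearly like rules which treat each coordinate separately. See Hannan and Robbins (1955) and Greenshtein and Ritov (2009).

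LEMMA 7.1. *Let $\boldsymbol\mu\in[0,M]^k$, and let $\mathcal Z_i$ be the unordered collection $\{Z_l:l\ne i\}$. The laws of $\mathcal Z_i$ and $\mathcal Z_j$ differ in total variation by at most $C/\sqrt k$.*

PROOF. Write $\min\{\phi(t),\phi(t-M)\}=p\nu(t)$, where $p>0$ and $\nu$ is a density. The density $f$ of any $Z_l$ satisfies $f\ge p\nu$ and $\int f^2/\nu\le2e^{M^2}$. So each of the $k-2$ variables common to $\mathcal Z_i$ and $\mathcal Z_j$ can be drawn from $\nu$ with probability $p$, and from a residual density otherwise. Condition on which are drawn from $\nu$, say $J$ of them, and on the values of the others.

Each collection contains one further variable, with some density $f$. Put it and the $J$ draws in random order. The resulting vector has density $(J+1)^{-1}\sum_lf(x_l)/\nu(x_l)$ relative to $J+1$ independent draws from $\nu$. This density has variance at most $2e^{M^2}/(J+1)$. So both conditional laws are within $C(J+1)^{-1/2}$ of the same law. Finally, $E(J+1)^{-1}\le1/\{p(k-1)\}$. □

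LEMMA 7.2. *For large $k$ and each $\boldsymbol\mu\in\Omega_M$ there is $t^*$ with $|t^*|\le C$ such that*

$$P_{\boldsymbol\mu}\big(|c_{N_1}-t^*|>k^{-1/4}\big)\le C/\sqrt k.$$

PROOF. Let $\bar F(t)=k^{-1}\sum_l\bar\Phi(t-\mu_l)$ and $\Lambda=\bar F/\bar\Phi$. On $\Omega_M$ we have $\bar\mu\ge M^{-2}$, so at least $k/(2M^3)$ of the means are at least $1/(2M^2)$. The normal hazard rate has a positive continuous derivative. Hence $\Lambda$ is increasing, $\Lambda'$ is bounded away from zero on bounded intervals, and $\Lambda(t)\to\infty$ as $t\to\infty$, all uniformly in $k$ and $\boldsymbol\mu\in\Omega_M$. Since $\Lambda(c_k)<1/\alpha$, the equation $\Lambda(t^*)=1/\alpha$ has a unique root, and it lies in $(c_k,C]$.

Put $x=k^{-1/4}$. The function $\bar F-\bar\Phi/\alpha$ is at most $-\eta x$ on $[c_k,t^*-x]$ and at least $\eta x$ on $[t^*+x/2,t^*+x]$. For large $k$ the latter interval has standard normal probability greater than $\alpha/k$, so it contains a critical value. Now $N_1$ is the largest $r$ for which

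$$k^{-1}\big(1+\#\{l\ne1:Z_l>c_r\}\big)\ge\bar\Phi(c_r)/\alpha.$$

By (2.3), the left side is within $\eta x/2$ of $\bar F(c_r)$ for all $r$, except with probability $o(k^{-1/2})$. Outside the exceptional event, $|c_{N_1}-t^*|\le x$. □

THEOREM 7.3. *Let $\Sigma=I$, and let $\boldsymbol\psi$ be a symmetric procedure which is at least as good as BH on $\Omega$. Then $G_0+G_1\le C\sqrt k$ on $\Omega_M$.*

PROOF. We may assume that $k$ is large. By symmetry, $\psi_i-\psi_{{\rm SU},i}=\Delta(Z_i,\mathcal Z_i)$ for a single function $\Delta$ with $|\Delta|\le1$. Fix $\boldsymbol\mu\in\Omega_M$ and put

$$H(t)=E_{\boldsymbol\mu}\Delta(t,\mathcal Z_1),\qquad\delta=\int H\phi,\qquad\ell(t)=k^{-1}\sum_le^{\mu_lt-\mu_l^2/2}.$$

At the point $(0,\mu_2,\dots,\mu_k)$, the change in the rejection probability of each true null hypothesis is $\delta$. So $\delta\le0$ by (2.2). By Lemma 7.1, at $\boldsymbol\mu$ we have

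$$G_0=-k_0\delta+O(\sqrt k),\qquad T=k\int H\ell\phi+O(\sqrt k).\tag{7.1}$$

By Lemma 2.1, $\Delta(t,\mathcal Z_1)$ is nonnegative for $t\le c_{N_1}$ and nonpositive for $t>c_{N_1}$. Since $\ell$ is increasing, $\Delta(t,\mathcal Z_1)\{\ell(t)-\ell(t^*)\}$ can be positive only for $t$ between $t^*$ and $c_{N_1}$. Its integral against $\phi$ is at most $C/\sqrt k$ when $|c_{N_1}-t^*|\le k^{-1/4}$, and is always at most $1+\ell(t^*)\le C$. Lemma 7.2 therefore gives

$$\int H\ell\phi\le\ell(t^*)\delta+C/\sqrt k.$$

With (2.2) and (7.1), this yields $0\le T\le k\ell(t^*)\delta+C\sqrt k$. Since $\delta\le0$ and $\ell(t^*)\ge\eta$, we conclude that $T\le C\sqrt k$ and $-\delta\le C/\sqrt k$. Then (7.1) bounds $G_0$, and $G_1=G_0+T$. □
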